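# Sharp limits on the order of convergence of algebraic protocols for distributed scalar convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Newton-Raphson consensus minimizes a sum of scalar convex costs while each agent broadcasts two real numbers per round. We ask how fast other methods can converge on such a budget. We consider strongly convex costs that are analytic near the minimizer, a common starting point within $\delta$ of it, and deterministic protocols whose messages are semialgebraic on polynomial data. Agents know their own costs completely. If two agents at distance $D$ each broadcast $m$ numbers per round, we prove that the worst-case error after $k$ rounds is $\Omega(\delta^{p_k})$, where $p_k=\max\{1,\,m(p_0+\dots+p_{k-D})\}$. This exponent is attained for every $k$ on every tree of diameter $D$ with $m$ numbers per link direction. It is also attained, with $D=1$, by $m$ exact averages per cycle, so two averages support order three and no more. For two agents we find the exact exponent of every transmission schedule fixed in advance. Finally, for small fixed $\delta$ and protocols using $(\ln\frac1\eta)^{o(1)}$ operations, the optimal number of rounds for accuracy $\eta\to0$ on a ring of $N$ agents grows as $\tau_N\ln\ln\frac1\eta$, where $\tau_N\sim N/(2\ln N)$.**

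***Index Terms*— distributed optimization, Newton-Raphson methods, consensus algorithms, order of convergence, communication lower bounds**

## I. Introduction

When communication is expensive, agents can afford much local work to make each transmitted number useful. It is then natural to ask how much one number can contribute to the solution of an optimization problem.

The Newton-Raphson consensus (NRC) of Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] gives this question a concrete form. The costs are scalar, and the agents run two average consensus algorithms whose ratio is a Newton iterate. Two averages solve a quadratic problem exactly. For other smooth costs, two exact averages double the number of correct digits. We study whether different messages on the same two channels could do better, and by how much.

### A. Previous work

Three lines of research are relevant: distributed optimization, optimal root-finding, and communication complexity.

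In distributed optimization, NRC is known to converge linearly under suitable hypotheses [2]. Zhang, You and Başar [3] obtain quadratic convergence by completing a finite-time consensus at every iteration. The lower bounds of Scaman et al. [4], and those of Tyurin [5] under bandwidth constraints, concern gradient oracles in high dimension. As in [4], we place the difficult costs at two distant agents.

In root-finding, inverse interpolation with memory is classical [6], and Brent, Winograd and Wolfe [7] bounded the order of iterations with memory. Kung and Traub [8] conjectured that $k$ evaluations of a function or its derivatives give order at most $2^{k-1}$. Colbrook [9] recently proved this, together with a bound for grouped evaluations. These are the closest results on orders of convergence. They count evaluations, however. An agent that knows its cost can combine any number of evaluations nonlinearly into one message, or transmit the solution of a local optimization problem.

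In communication complexity, Abelson [10] introduced lower bounds for smooth real messages. Luo and Tsitsiklis [11] proved that two processors need $n$ such messages to compute a root of the sum of two polynomials with $n$ coefficients each. Our test problems are scaled versions of theirs. Their bound concerns exact computation and does not say how accurate fewer messages can be. Approximate minimization with binary messages is studied in [12].

### B. Contribution

Our main result says that *a transmitted number is worth at most as many digits of the minimizer as its sender can already know*. We prove it for semialgebraic messages, which may be nonlinear and discontinuous, and for any transmission schedule fixed in advance. The bound is non-asymptotic and depends explicitly on the algebraic degree of the messages.

For locally analytic costs, we then attain the bound exactly for two agents, for trees, and for exact averaging. On rings and grids we attain its leading constant. We know of no earlier result that determines orders of convergence under a limit on communication alone.

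The proof eliminates messages one at a time with first-order differential operators, in the spirit of the classical factorization of differential equations [13]. Here each operator differentiates with respect to the *other* agent's cost, in a direction that the sender could not detect. All proofs are in the Appendix.

## II. Problem formulation

A connected undirected graph joins $N\ge2$ agents. Agent $i$ owns $f_i:\mathbb R\to\mathbb R$, and all agents seek
$$x^*:=\arg\min_x\bar f(x),\qquad \bar f:=\frac1N\sum_{i=1}^Nf_i .$$
The common initial guess is $0$.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$, with $\frac12\le f_i''\le2$ on $\mathbb R$. On $(-1,1)$, $f_i'$ agrees with a function that is holomorphic and bounded by $2$ in the unit disc. Moreover $|x^*|\le\delta$, where $0<\delta\le1$.

We call this class $\mathcal F_\delta$. It is contained in the class of [1], so our lower bounds also hold there. An estimate has *exponent* $p$ if its worst-case error over $\mathcal F_\delta$ is $O(\delta^p)$ as $\delta\to0$.

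Protocols are deterministic and use exact real numbers. Agents may know the graph and $\delta$, and have unlimited memory. In each round an agent sends its neighbors numbers computed from its cost and from the messages of earlier rounds. It has *bandwidth* $m$ if, in each round, it sends the same $m$ numbers to all neighbors. NRC has bandwidth two, each consensus step being one round.

Some restriction on messages is necessary, since one real number can encode the digits of many. Even continuous measurements permit such encodings when chosen adaptively [14]. We restrict protocols only on the following *test costs*.

Fix two agents $u,v$ and an integer $n\ge1$. Put
$$\nu:=2n+2,\qquad \sigma:=\frac1{2(n+1)^2},\qquad \theta=(a,b)\in\Theta:=[0,\sigma]^\nu .$$
On $[-1,1]$ let
$$f_u'(x)=x+\delta a_0+\sum_{l=1}^na_lx^l,\qquad f_v'(x)=x+\delta b_0+\sum_{l=1}^nb_lx^l,\tag{1}$$
with $f_u(0)=f_v(0)=0$. Continue the second derivatives as constants outside $[-1,1]$. All other agents own $x^2/2$. The second derivatives lie in $[\frac34,\frac54]$ and $|\sum_if_i'(0)|\le\delta/4$, so these costs belong to $\mathcal F_\delta$.

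**Assumption 2.** On the test costs, each number transmitted by $u$ or $v$, and each of their estimates, is a semialgebraic function of $(\theta,\delta)$. That is, its graph is described by finitely many polynomial equations and inequalities.

We call such protocols *algebraic*. For given $\delta$, a finite run has *degree* at most $\Delta\ge2$ if each of these functions $\varphi$ satisfies $Q(\theta,\varphi(\theta))=0$ for some nonzero polynomial $Q$ of total degree at most $\Delta$.

An *operation* is an arithmetic operation, a sign test, an evaluation of a local cost or one of its derivatives, or a proximal step $\arg\min_x\{f_i(x)+\frac c2(x-z)^2\}$ with $c\ge0$. Real constants are free.

**Lemma 3.** A finite run of an algebraic protocol has a degree bound independent of $\delta$. A run consisting of at most $T\ge1$ operations in total is algebraic, with degree at most $(3n+6)^T$.

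Thus Assumption 2 covers NRC and both methods compared with it in [1], the distributed subgradient method and ADMM.

## III. Limits on the order of convergence

Suppose that $u$ reveals $f_u'$ at points whose distances from $x^*$ are $\delta^{w_1},\dots,\delta^{w_i}$. By interpolation, $v$ can reconstruct $f_u'$ at $x^*$ with error about $\delta^{w_1+\dots+w_i}$. Each number therefore adds the exponent of its sender to that of its receiver. We will show that nonlinear messages cannot improve on this rule.

A *schedule* lists the numbers sent by $u$ and $v$ in order of transmission, independently of the costs. To each number and each estimate of either agent it assigns a *segment*. This is an initial part of the other agent's earlier numbers, namely those that can already have had an influence. Each agent's segments are nondecreasing in time.

A protocol *follows* the schedule if, with the other $N-2$ costs fixed, each of these quantities is a function of its owner's cost and its segment. Define recursively
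$$\text{weight}:=\max\{1,\ \text{sum of the weights of the numbers in the segment}\}.\tag{2}$$

**Proposition 4.** Let an algebraic protocol follow a schedule with at most $n$ numbers from each of $u,v$, and let it have degree at most $\Delta$ on (1). For every $\delta\in(0,1]$, an estimate $\hat x$ of weight $p$ satisfies
$$|\hat x-x^*|\ \ge\ \left(\frac{\delta}{(N\Delta)^{Cn^6}}\right)^{p}\tag{3}$$
on at least half of $\Theta$ by volume. Here $C$ is an absolute constant. In particular, $\hat x$ has no exponent larger than $p$.

No bandwidth limit is imposed on the remaining agents. In a synchronous network, the distance between $u$ and $v$ acts as a delay, and (2) becomes
$$p_k:=1\quad(0\le k<D),\qquad p_k:=m\sum_{s=0}^{k-D}p_s\quad(k\ge D).\tag{4}$$

**Corollary 5.** Let $u,v$ be at distance $D$ and have bandwidth $m$. Under any algebraic protocol, their estimates after $k\ge1$ rounds satisfy (3) with $n=mk$ and $p=p_k$.

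For $k>D$ we have $p_k=p_{k-1}+mp_{k-D}$. Hence $p_k$ lies between two positive multiples of $r^k$, where $r=r(D,m)$ is the unique root larger than one of
$$r^{D-1}(r-1)=m.\tag{5}$$
This root bounds the order of convergence per round.

## IV. Protocols that attain the limits

With two agents, rule (2) seems too optimistic, since reporting a point and a value takes two numbers. One number can do both jobs. Agent $u$ solves $f_u'+g=0$, where $g$ is its current model of $f_v'$, and sends the solution $x$. Since $v$ knows $g$, it also learns $f_u'(x)=-g(x)$.

**Proposition 6.** Let $N=2$. For every finite schedule there is an algebraic protocol following it in which each estimate has exponent equal to its weight.

If the agents take turns sending one number, the weights are $1,1,1,2,3,5,8,\dots$. No schedule grows faster asymptotically, because a transmission replaces one of the two accumulated weights by at most their sum. The optimal order per transmitted number is therefore the golden ratio.

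In larger networks we let all agents use the same points, and start a new average before the previous ones have finished. Write $F:=\bar f'$. The values $F(x),\dots,F^{(j-1)}(x)$ determine $j$ Hermite interpolation conditions for $F^{-1}$ at $F(x)$. Algorithm 1 is inverse interpolation [6] with delayed data.

---
**Algorithm 1** Delayed inverse interpolation

*(parameters)*

1: batch size $m$; each batch is known to all agents $D$ rounds after its launch

*(main algorithm)*

2: **for** $k=0,1,\dots$ **do**

3: &emsp; **if** $k<D$ **then** $x(k)=0$

4: &emsp; **else** $x(k)=H(0)$, where $H$ is the Hermite interpolant of $F^{-1}$ given by batches $0,\dots,k-D$

5: &emsp; launch the averaging of batch $k$: the first $m$ of $F(x(k)),F'(x(k)),\dots$ not yet requested at this point

---

**Proposition 7.** There is an absolute constant $C_0$ such that, on $\mathcal F_\delta$ with $\delta<1/C_0$, Algorithm 1 satisfies
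$$|x(k)-x^*|\le(C_0\delta)^{p_k}\qquad\text{for all }k .$$
It can be implemented

(i) on any tree of diameter $D$, with $m$ numbers per link direction and round;

(ii) with $D=1$, when the agents communicate only through $m$ exact averages per round.

In both settings, $p_k$ is the largest exponent that an algebraic protocol can give all agents after $k$ rounds.

On other graphs we use several hubs that compute the same iterate. Their traffic is scheduled by the pipelining rule of Lenzen and Peleg [15], run backwards in time.

**Proposition 8.** Let a graph of diameter $D$ be covered by $J$ balls of integer radius $R$, let $B\ge1$ be an integer, and let $\delta<1/C_0$. With bandwidth one, $c\ge1$ cycles of $D+R+JB$ rounds give every agent an error of at most $(C_0\delta)^{B(B+1)^{c-1}}$ on $\mathcal F_\delta$.

Because (3) is non-asymptotic, we can also fix $\delta$ and let the required accuracy $\eta$ tend to zero. Consider families of protocols that give all agents accuracy $\eta$ on $\mathcal F_\delta$ using $k(\eta)$ rounds and $T(\eta)=(\ln\frac1\eta)^{o(1)}$ operations. This budget is generous, as Newton's method uses $O(\ln\ln\frac1\eta)$ operations. Let $\tau$ be the infimum, over these families, of
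$$\limsup_{\eta\to0}\ \frac{k(\eta)}{\ln\ln(1/\eta)} .$$

**Proposition 9.** Fix $m\ge1$ and $\delta<1/C_0$.

(i) With bandwidth $m$, every graph of diameter $D$ has $\tau\ge1/\ln r(D,m)$.

(ii) With $m$ numbers per link direction, every tree of diameter $D$ has $\tau=1/\ln r(D,m)$.

(iii) With bandwidth $m$, we have $\tau=(1+o(1))D/\ln D$ along any sequence of graphs with $D\to\infty$ that can be covered by $D^{o(1)}$ balls of radius $o(D)$.

Part (iii) includes rings, and grids and tori of fixed dimension.

## V. Comparison with Newton-Raphson consensus

With exact consensus and unit step, NRC becomes Newton's method and has exponent $2^k$ after $k$ cycles. By Proposition 7(ii), the optimum for its two averages is $2\cdot3^{k-1}$. The optimum for a single average is $2^{k-1}$. Thus the first Newton step has the best possible exponent, while the later steps do not.

On a network, delivering an exact average to every agent takes at least $D$ rounds. Newton's method with such averages therefore has order at most $2^{1/D}$ per round. The table compares it with the limits found above.

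| Setting | Newton with exact averages | Best algebraic protocol |
|---|---|---|
| Two exact averages, order per cycle | $2$ | $3$ |
| Two agents, order per transmitted number | $2^{1/4}$ | $(1+\sqrt5)/2$ |
| Tree with $D=15$, $m=2$, order per round | $1.047\ldots$ | $1.185\ldots$ |
| Ring of [1] with $N=30$, $m=2$, order per round | at most $1.047\ldots$ | less than $1.186$ |

On a large ring, one doubling every $\lfloor N/2\rfloor$ rounds corresponds to a coefficient of about $N/(2\ln2)$ in front of $\ln\ln\frac1\eta$. The optimal coefficient is asymptotic to $N/(2\ln N)$. Even this idealized NRC can therefore be accelerated by a factor $(1+o(1))\log_2N$, and within our model by no more.

## VI. Conclusions and future works

We bounded the accuracy obtainable from a given schedule of algebraic messages. For locally analytic scalar costs, the exponent is exact for two agents, trees and exact averaging. The resulting round complexity has the correct leading constant on rings and grids.

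The matching protocols are local, use knowledge of the network and growing memory, and assume exact arithmetic. We do not claim for them the robustness of consensus iterations. The exact order on a fixed ring, the leading constant on general graphs, and the multivariable case remain open.

## Appendix

### A. Algebraic preliminaries

We use three standard facts. Polynomials may have complex coefficients.

**(S)** A semialgebraic function on $\Theta$ is analytic outside a closed null set [16].

**(Bl)** If $g$ is holomorphic near a closed disc of radius $\rho$ centered at $0$, the image of that disc contains a disc of radius $\rho|g'(0)|/72$. This is Bloch's theorem [17, Ch. XII].

**(Bé)** Take $t$ polynomials in $(\theta,y_1,\dots,y_t)$ of positive degrees $d_1,\dots,d_t$, and an index $j$. Some nonzero polynomial in $(\theta,y_j)$, of degree at most $d_1\cdots d_t$, vanishes at every common zero where the Jacobian in $y$ is nonsingular. Indeed, these zeros lie on $\nu$-dimensional components, whose total degree is bounded by Bézout's inequality, and projection does not increase degree [18].

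**Proof of Lemma 3.** Fix polynomials describing the graph of $\varphi$ in $(\theta,\delta,y)$. For given $\delta$, multiply those that are not identically zero in $(\theta,y)$. The product vanishes on the graph, since the graph has empty interior. Its degree is bounded independently of $\delta$.

For the second claim we argue as for algebraic computation trees [19]. Each operation has at most three cases, given by a sign or by one of the three pieces of a test cost. In each case, a new value is a simple root of an equation of degree at most $n+2$ in $\theta$, the earlier values and itself. All results are semialgebraic. Apply (Bé) to each of the at most $3^T$ sequences of cases, and multiply the resulting polynomials. ∎

The next two lemmas show that, at most points, a small algebraic function also has a small gradient.

**Lemma 10.** Let $Q(\theta,y)\ne0$ have degree at most $\Delta$, and let $K>0$. Outside a subset of $\Theta$ of relative volume at most $10^3\nu^2\Delta^3/(\sigma K)$, every nonzero analytic germ $\chi$ at $\theta$ with $Q(\cdot,\chi)=0$ satisfies
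$$\chi(\theta)\ne0,\qquad\sum_{l=1}^\nu|\partial_l\chi(\theta)|\le K|\chi(\theta)|.\tag{6}$$

*Proof.* Remove from $Q$ repetitions of factors, factors independent of $y$, and the factor $y$. This loses no nonzero germ, and if nothing remains there is nothing to prove. Let $\Omega(\theta)$ be the product of the leading coefficient, the constant coefficient and the discriminant of $Q$ in $y$. It is nonzero, with degree at most $2\Delta^2$.

Put $\rho:=72\pi\nu\Delta/K$. For each coordinate direction, discard the lines on which $\Omega$ vanishes identically, which form a null set. On every other line, discard the points within $\rho$ of a complex zero of $\Omega$ on that line. The relative volume discarded is at most $4\nu\Delta^2\rho/\sigma$, which is within the stated bound.

At a remaining point, the restriction of $\chi$ to any coordinate line extends holomorphically, without zeros, to the closed complex disc of radius $\rho$. Suppose it is nonconstant. It then satisfies an irreducible equation of degree at most $\Delta$ that is not of the form $y=\text{const}$, so it takes each value at most $\Delta$ times.

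The image of $\log\chi$ therefore contains no $\Delta+1$ points spaced by $2\pi\mathrm i$, and hence no disc of radius larger than $\pi\Delta$. By (Bl), $|\partial_l\chi/\chi|\le72\pi\Delta/\rho=K/\nu$. ∎

Fix semialgebraic functions $\chi_1,\dots,\chi_s$ of degree at most $\Delta$, and an integer $\ell\ge s+\nu$. Call a germ at $\theta$ *explicit* if it is obtained from these functions, the coordinates, $1$ and $\delta$ in at most $\ell$ steps. A step is a partial differentiation or an arithmetic operation, with division allowed only by germs that do not vanish at $\theta$.

**Lemma 11.** Let $K:=(\ell\Delta)^{C_1\ell}/\sigma$, with $C_1$ a large absolute constant. On at least half of $\Theta$, the $\chi_i$ are analytic and every nonzero explicit germ satisfies (6).

*Proof.* By (S), outside a null set each $\chi_i$ is analytic and satisfies an irreducible factor $Q_i$ of its polynomial. After removing the zeros of finitely many resultants, also $\partial_yQ_i(\theta,\chi_i(\theta))\neq0$. Then $\partial_l\chi_i=-\partial_lQ_i/\partial_yQ_i$.

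There are at most $\Delta^s$ choices of the factors and $\ell^{O(\ell)}$ sequences of steps. Fix one of each. By induction, the resulting germ has the form $R_1/R_2$. Here $R_1,R_2$ are polynomials in $(\theta,\chi_1,\dots,\chi_s)$ that depend only on these choices, and $R_2$ does not vanish at the point.

A step changes a degree bound $q$ into at most $2q+s\Delta$, so both degrees are at most $2^{\ell+1}s\Delta$. Apply (Bé) to $Q_1,\dots,Q_s$ and $R_2y-R_1$. The germ satisfies a fixed nonzero polynomial of degree at most $\Delta^s(2^{\ell+1}s\Delta+1)$. Lemma 10 and a union bound over the choices finish the proof. ∎

### B. Proof of the lower bound

Fix $\delta$. Let $\varphi_1,\varphi_2,\dots$ be the numbers sent by $u$, let $\psi_1,\psi_2,\dots$ be those sent by $v$, and write $\xi(\theta):=x^*$. The function $\xi$ is semialgebraic of degree at most $n+1$. Implicit differentiation gives
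$$\nabla_a\xi=-\frac{\gamma(\xi)}{N\bar f''(\xi)},\qquad\gamma(X):=(\delta,X,\dots,X^n),\qquad 0<N\bar f''(\xi)\le2N.\tag{7}$$

Apply Lemma 11 to the transmitted numbers, $\hat x$ and $\xi$, with $\ell=O(n^4)$. Then $\ln K=O(n^5\ln\Delta)$. Fix an interior point $\theta$ at which the lemma holds.

The argument below uses $O(n)$ Gaussian eliminations of size at most $n+1$, and $O(n^2)$ further manipulations of $O(n^2)$ steps each. Hence every germ to which we apply (6) is explicit. Choices such as pivots may depend on $\theta$, because Lemma 11 covers all sequences of steps at once.

Linear algebra is over the field $\mathbb K$ of real meromorphic germs at $\theta$. Absolute values, and maximum norms $\|\cdot\|$ of vectors, are evaluated at $\theta$. An *$a$-field* is a vector field $\sum_lW_l\,\partial/\partial a_l$, identified with its coefficient vector in $\mathbb K^{n+1}$. We define *$b$-fields* likewise. Fields act on vectors componentwise. Put
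$$S_i:=\operatorname{span}\{\nabla_a\varphi_1,\dots,\nabla_a\varphi_i\}.$$
Thus $S_i^\perp$ consists of the $a$-fields that annihilate $\varphi_1,\dots,\varphi_i$.

**Lemma 12.** Let $V$ be a $b$-field that annihilates the segment of $\varphi_l$. For $i\in\{l-1,l\}$ we have $VS_i^\perp\subseteq S_i^\perp$ and $VS_i\subseteq S_i$.

*Proof.* Suppose an analytic germ is a function, however irregular, of some other analytic germs. A field that annihilates the latter also annihilates the former. To see this, follow its integral curves on the dense open set where it is analytic.

Consider the list consisting of $\varphi_1,\dots,\varphi_i$ and the segment of $\varphi_l$. It contains the segment of each of its members, because segments are nondecreasing and contain only earlier numbers.

Each $\varphi$ in the list is a function of $a$ and of $\psi$'s in the list. Hence $V$ annihilates the whole list. By symmetry, so does any $W\in S_i^\perp$. Therefore so does the Lie bracket $Z:=[V,W]$.

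Split $Z=Z_a+Z_b$ into an $a$-field and a $b$-field. Both parts annihilate the list, by induction in order of transmission. Indeed, if the next member is some $\varphi$, then $Z_b$ annihilates $a$ and the segment of $\varphi$. So $Z_b\varphi=0$, and $Z_a\varphi=Z\varphi-Z_b\varphi=0$. The case of a $\psi$ is symmetric.

The coefficient vector of $Z_a$ is $VW$, so $VW\in S_i^\perp$. For $L\in S_i$, applying $V$ to $L\cdot W=0$ now gives $(VL)\cdot W=0$. Thus $VL\in S_i$. ∎

**Lemma 13.** Let $1\le i\le n$. For each $l\le i$, let $V^l$ be an explicit $b$-field with $\|V^l\|\le1$ that annihilates the segment of $\varphi_l$. In $O(n^3)$ further steps, beyond those needed for bases of the $S_l$, we can construct $W\in S_i^\perp$ with $\|W\|\le1$ and
$$|W\xi|\ge\frac1{2N}\prod_{l=1}^i\frac{|V^l\xi|}{4K}.\tag{8}$$

*Proof.* *Step 1: bases.* Gaussian elimination gives each $S_l$ an explicit basis containing an identity submatrix. Its divisions are allowed by (6). Choose the set $I$ of columns whose maximal minor is largest in modulus at $\theta$, and eliminate again. We obtain a basis $E^q$, $q\in I$, that is the identity on $I$. By Cramer's rule, $\|E^q\|\le1$.

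With $e_j$ the unit vectors, the vectors
$$Y^j:=e_j-\sum_{q\in I}E^q_je_q,\qquad j\notin I,$$
form a basis of $S_l^\perp\ne0$, and $\|Y^j\|\le1$. If a field $V$ preserves $S_l^\perp$, then $VY^j=0$, since $VY^j$ lies in $S_l^\perp$ and vanishes outside $I$.

Take these bases for $S_i$, and put $L:=\sum_{q\in I}\gamma_q(\xi)E^q\in S_i$. The entries of $\gamma(\xi)-L$ are zero on $I$ and equal $Y^j\cdot\gamma(\xi)$ elsewhere. By (7), some $W:=Y^j$ satisfies
$$|W\xi|\ge\frac{\|\gamma(\xi)-L\|}{2N}.\tag{9}$$

*Step 2: elimination of the messages.* Set $L_i:=L$ and $G_i:=\gamma(\xi)$. For $l=i,\dots,1$ define
$$L_{l-1}:=V^lL_l-c_lL_l,\qquad G_{l-1}:=V^lG_l-c_lG_l .$$
Given $L_l\in S_l$, we choose $c_l$ so that $|c_l|\le K$ and $L_{l-1}\in S_{l-1}$.

If $L_l\in S_{l-1}$, take $c_l=0$ and use Lemma 12. Otherwise, one of the basis vectors $Y$ of $S_{l-1}^\perp$ has $\lambda:=Y\cdot L_l\neq0$. Since $S_{l-1}$ has codimension one in $S_l$, it equals $S_l\cap Y^\perp$. Take $c_l:=V^l\lambda/\lambda$, so that $|c_l|\le K$ by (6). Lemma 12 and Step 1 give $L_{l-1}\in S_l$ and $V^lY=0$. Hence
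$$Y\cdot L_{l-1}=V^l\lambda-c_l\lambda=0,$$
as required.

By (6), applied to each component, $\|G_{l-1}-L_{l-1}\|\le2K\|G_l-L_l\|$. Since $L_0\in S_0=0$, we obtain
$$\|G_0\|\le(2K)^i\|\gamma(\xi)-L\|.\tag{10}$$

*Step 3: the surviving term.* We have $V^l\gamma^{(t)}(\xi)=(V^l\xi)\gamma^{(t+1)}(\xi)$. Therefore
$$G_0=\Big(\prod_{l=1}^iV^l\xi\Big)\gamma^{(i)}(\xi)+\sum_{t<i}d_t\gamma^{(t)}(\xi)$$
with analytic coefficients $d_t$.

Define $z\in\mathbb R^{n+1}$ by $z\cdot\gamma(X)=(X-\xi(\theta))^i$. Because $|\xi|\le\delta\le1$ and $i\ge1$, we have $\|z\|_1\le2^i$. At $\theta$, the product $z\cdot\gamma^{(t)}(\xi)$ is $0$ for $t<i$ and $i!$ for $t=i$. Thus $\prod_l|V^l\xi|\le2^i\|G_0\|$. Together with (9) and (10), this proves (8). ∎

**Proof of Proposition 4.** Both lemmas also hold with $u$ and $v$ exchanged. Let $\alpha_0:=1$, and for $i\ge1$ let $\alpha_i$ be the total weight of $\varphi_1,\dots,\varphi_i$. Put $\Gamma:=8NK$.

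We construct fields $W_i\in S_i^\perp$ with $\|W_i\|\le1$ and
$$\frac{|W_i\xi|}{4K}\ge\Big(\frac{\delta}{\Gamma^{t+1}}\Big)^{\alpha_i}.\tag{11}$$
Here $t$ is the position of $\varphi_i$ in the schedule, and $t=0$ for $i=0$. We construct the corresponding $b$-fields for the $\psi$'s at the same time, by induction on position.

For $i=0$, take $W_0:=\partial/\partial a_0$ and use (7). Now let $i\ge1$. For $l\le i$, the segment of $\varphi_l$ ends before position $t$. Its $b$-field $V^l$ has already been constructed and satisfies
$$|V^l\xi|/(4K)\ge(\delta/\Gamma^t)^{w_l},$$
where $w_l$ is the weight of $\varphi_l$. Lemma 13 gives $|W_i\xi|/(4K)\ge\Gamma^{-1}(\delta/\Gamma^t)^{\alpha_i}$, which implies (11).

By symmetry, suppose that $\hat x$ belongs to $v$ and has segment $\varphi_1,\dots,\varphi_i$. Then $p=\alpha_i$ and $W_i\hat x=0$. By (6),
$$|W_i\xi|=|W_i(\hat x-\xi)|\le K|\hat x-\xi| .$$
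As $t\le2n$, we get $|\hat x-\xi|\ge(\delta/\Gamma^{2n+1})^p$. Finally $\Gamma^{2n+1}\le(N\Delta)^{Cn^6}$, which proves (3). The claim about exponents follows because $\Delta$ can be taken independent of $\delta$. ∎

**Proof of Corollary 5.** By induction on $t$, the knowledge of an agent $w\neq u$ after $t$ rounds is a function of $b$ and of the numbers sent by $u$ in rounds up to $t-\operatorname{dist}(u,w)+1$. The symmetric statement holds for $v$. This defines a schedule. A number sent in round $s+1$ is computed after $s$ rounds, so (2) becomes (4). ∎

### C. Proofs for the matching protocols

**Proof of Proposition 6.** Each received number will supply one Hermite condition on the derivative of the sender's cost. An agent with at most one condition uses the estimate $0$. Otherwise it forms the interpolating polynomial $g$ and uses the zero of $f_i'+g$ nearest to $0$.

Each sender keeps a numbered list of nodes, initially containing only $0$. To transmit, it examines its current estimate $x$.

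- If $x$ is not in the list, it appends $x$ and sends it. The receiver knows $g$ from the schedule and its own past messages, and so learns $f_i'(x)=-g(x)$.
- If $x$ is node number $l\ge1$, it sends $2l+y/(1+|y|)$, where $y$ is the first of $f_i'(x),f_i''(x),\dots$ not yet revealed.

New nodes will lie in $(-1,1)$, so the receiver can decode both cases. The protocol is algebraic, with any undefined quantity set to $0$.

Suppose inductively that the $j\ge2$ nodes received by $v$, counted with multiplicity, lie in $[-2\delta,2\delta]$ and satisfy $|x_l-x^*|=O(\delta^{w_l})$, where the $w_l$ are their weights. The interpolation remainder and Cauchy's estimates give
$$(g-f_u')(x^*)=O(\delta^{\sum_lw_l}),\qquad(g-f_u')'=O(\delta)\ \text{ on }[-2\delta,2\delta].$$
For small $\delta$, the function $f_v'+g$ has slope at least $\frac12$ on this interval. Since $\sum_lw_l\ge2$, it has exactly one zero there, within $O(\delta^{\sum_lw_l})$ of $x^*$. For $j\le1$ the weight is one, unless the single received number has larger weight $w_1$. In that case we let the receiver use that node as its estimate in place of $0$.

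In this last case the receiver's estimate is a point that the other agent already knows. Both agents therefore enter it in the receiver's node list at no cost, and the second transmission rule applies to it. The argument for $u$ is symmetric, which closes the induction. ∎

**Proof of Proposition 7.** Let $\delta\le\frac14$. By Cauchy's estimates and $F'(x^*)\ge\frac12$, there is an absolute $\rho\in(0,1]$ such that $F^{-1}$ extends holomorphically to $|y|\le2\rho$, with $|F^{-1}-x^*|\le\frac12$. Put $A:=2/\rho$ and $C_0:=A^2\ge4$.

Let $x_1,\dots,x_j$ be nodes within $\delta<1/C_0$ of $x^*$, counted with multiplicity. Then $|F(x_l)|\le2|x_l-x^*|\le\rho$. Hermite's remainder integral over $|y|=2\rho$ gives
$$|H(0)-x^*|\le\prod_l\frac{|F(x_l)|}{\rho}\le\prod_lA|x_l-x^*| .$$
For $j\ge2$ it follows that
$$C_0|H(0)-x^*|\le\prod_lC_0|x_l-x^*| .$$
This also holds for $j=1$, where $H(0)=x_1$. Induction with (4) yields $C_0|x(k)-x^*|\le(C_0\delta)^{p_k}$, which also keeps every node within $\delta$ of $x^*$.

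On a tree, let $h(i,j)\in\{1,\dots,D\}$ be the largest distance from $j$ to an agent on $i$'s side of the link $(i,j)$. In round $s+h(i,j)$, agent $i$ sends $j$ the sum of its side's contributions to batch $s$. It can do so because $h(l,i)<h(i,j)$ for each of its other neighbors $l$. Each link direction carries at most one batch per round, and every agent knows batch $s$ after round $s+D$. Implementation (ii) is immediate.

For optimality in (i), the ends of a longest path are leaves and so have bandwidth $m$. In (ii), the averages can be simulated with bandwidth $m$ on the complete graph. Corollary 5 applies in both cases. ∎

**Proof of Proposition 8.** Call the centers of the balls hubs, and fix a shortest-path tree towards each. A *stream* $s$ consists of a hub $h_s$ and one of the $B$ entries of a batch. Fix an order on the $JB$ streams. Agent $w$ ranks them by $\operatorname{dist}(w,h_s)$, breaking ties by this order. Put
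$$t_w(s):=\operatorname{dist}(w,h_s)+\operatorname{rank}_w(s)\in\{1,\dots,D+JB\}.$$
For fixed $w$, these numbers are distinct.

Let $w'$ be the parent of $w$ towards $h_s$. Moving from $w'$ to $w$ increases the distance to $h_s$ by one, and the distance to any other hub by at most one. Every stream preceding $s$ at $w'$ therefore precedes it at $w$, so $t_{w'}(s)<t_w(s)$.

Let $w$ broadcast its subtree sum for $s$ in round $D+JB+1-t_w(s)$. Children transmit before their parents, and nobody sends two numbers in one round. After $D+JB$ rounds all hubs know the batch and compute the same iterate. It reaches every agent in $R$ more rounds.

A cycle thus performs one iteration of Algorithm 1 with delay one and batch size $B$. Apply Proposition 7. ∎

**Proof of Proposition 9.** Apply Corollary 5 to the ends of a diameter, with the degree bound of Lemma 3. Since $p_k=O(r^k)$, accuracy $\eta$ requires
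$$\ln\frac1\eta\le C'\,r^k\,k^7\,T,$$
where $C'$ depends only on $N$, $m$ and $\delta$. As $\ln T=o(\ln\ln\frac1\eta)$, we obtain $k\ge(1-o(1))\ln\ln\frac1\eta/\ln r$. This proves (i) and the lower bound in (ii).

Algorithm 1 uses polynomially many operations in $k$, by series reversion and divided differences. It is therefore within the budget, and Proposition 7 completes (ii).

For (iii), equation (5) shows that either $r<1+1/D$ or $r^{D-1}\le mD$. Hence $\ln r\le(1+o(1))\ln D/D$, and (i) gives the lower bound. For the upper bound, use Proposition 8 with $B:=\lfloor D/(J\ln D)\rfloor=D^{1-o(1)}$. It gives
$$\tau\le\frac{D+R+JB}{\ln(B+1)}=(1+o(1))\frac D{\ln D}.\qquad∎$$
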